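\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\GD}{\nabla^\sharp}
\newcommand{\car}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[A recolouring proof of a Rubinstein distance bound]
{A recolouring proof of the gradient bound on the Rubinstein distance
to a Poisson measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G55, 60E15, 49Q22}
\keywords{Configuration space, Poisson measure, Rubinstein distance,
discrete gradient, coupling}

\begin{abstract}
Decreusefond, Joulin and Savy proved that, for the total variation cost,
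the Rubinstein distance between a Poisson measure with diffuse Radon
intensity and a probability measure with density $L$ is at most the $L^1$
norm of the discrete gradient of $L$. We give an elementary proof by an
explicit coupling whose mean cost is exactly this norm. The proof uses no
duality, semi-group or stochastic calculus, covers finite and infinite
intensities at once, and needs no further assumption on $L$. As an
application, the bound, when finite, is attained for monotone densities.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu_\sigma$ be the Poisson measure with diffuse Radon intensity
$\sigma$ on the configurations of a $\sigma$-compact metric space
$\Lambda$, and let $\nu$ be a probability measure with density $L$ with
respect to $\mu_\sigma$. Write $\rho_1(\omega,\eta)$ for the number of
points that belong to exactly one of the configurations $\omega$ and
$\eta$. The Rubinstein distance $\T_{\rho_1}(\mu_\sigma,\nu)$ is the
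infimum of the mean of $\rho_1$ over all couplings of the two measures.
Decreusefond, Joulin and Savy \cite[Theorem~3.2]{DJS} proved that
\begin{equation}\label{eq:intro}
\T_{\rho_1}(\mu_\sigma,\nu)\le
\E_{\mu_\sigma}\left[\int_\Lambda
\bigl|L(\omega\cup\{x\})-L(\omega)\bigr|\dd\sigma(x)\right],
\end{equation}
assuming that $L$ and its increments are square integrable and that the
right-hand side is finite. This is the result from which they derive their
estimates for Cox and Gibbs processes and their tail and isoperimetric
inequalities, and it is the one we reprove. Their time-change bound for the
quadratic cost \cite[Theorem~3.4]{DJS} is a separate statement, which is
not considered here.

The proofs of \eqref{eq:intro} known to us begin with the
Kantorovich--Rubinstein duality theorem, and then need a representation of
$\int F\dd(\nu-\mu_\sigma)$ for Lipschitz functions $F$. Two are given in
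\cite{DJS}. The first follows Houdr\'e and Privault \cite{HP}. It uses the
Ornstein--Uhlenbeck semi-group, whose ergodicity and commutation with the
gradient come from the chaos expansion, and it leaves infinite intensities
to an approximation argument. The second uses the Clark formula on an
enlarged space. Covariance identities of both kinds can be found in
\cite[Chapter~20]{LP}. For finite point processes, Decreusefond and Vasseur
\cite{DV} obtain the bound in terms of Papangelou intensities by Stein's
method, in the line of Barbour and Brown \cite{BB}. There the
representation comes from the Glauber semi-group and its generator. Direct
couplings are known in special cases: see \cite[Section~4.1]{DJS} for two
Poisson measures, and Last and Otto \cite{LO} for Gibbs processes obtained
by thinning a dominating Poisson process.

Our proof needs neither the duality theorem nor a representation formula.
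Take a red configuration with law $\nu$ and an independent blue one with
law $\mu_\sigma$, and draw a level $u$ uniformly between $0$ and the value
of $L$ at the red configuration. Visit each point once and change its
colour, unless the change would bring the value of $L$ at the red
configuration below $u$. Each step preserves the joint law, so the final
blue configuration is still Poisson. It differs from the initial red
configuration exactly at the points where the change was refused, and the
mean number of refusals is the right-hand side of \eqref{eq:intro}.

The ingredients are classical. The splitting of a Poisson process by
independent colours is the colouring theorem \cite[Section~5.1]{K}. Our
update is the Metropolis rule \cite{M}, written with the auxiliary level
used in slice sampling \cite{N} and applied in a systematic scan, see
\cite{DR}. For a fixed level it is a toggle in the sense of Cameron and
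Fon-Der-Flaass \cite{CF} and Striker \cite[Definition~2.1]{S}. Exchanging
parts of two independent configurations is also an old device, used for
instance by van den Berg \cite{vdB}. What we have not found in the
literature is the coupling of the initial red configuration with the final
blue one, and the exact formula for its cost.

Section~\ref{sec:prelim} fixes the notation and recalls the elementary
facts that we use. Section~\ref{sec:bound} contains the proof of
\eqref{eq:intro}. Section~\ref{sec:appl}, on which that proof does not
depend, gives a weighted version and a class of equality cases.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Lambda$ is a $\sigma$-compact metric space and $\sigma$ is a
diffuse Radon measure on $\Lambda$. Thus $\sigma$ is locally finite, but its
total mass may be infinite. The configuration space $\Gamma_\Lambda$
consists of the subsets of $\Lambda$ with finitely many points in each
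compact set. We regard them as counting measures, and give
$\Gamma_\Lambda$ the usual $\sigma$-field, generated by the maps
$\omega\mapsto\omega(C)$ for Borel sets $C$.

The Poisson measure $\mu_\sigma$ is characterized by its Laplace functional
\cite[Theorem~3.9]{LP}: for all Borel $f\ge0$,
\begin{equation}\label{eq:laplace}
\E_{\mu_\sigma}\Bigl[\prod_{x\in\omega}e^{-f(x)}\Bigr]
=\exp\int_\Lambda(e^{-f}-1)\dd\sigma .
\end{equation}
By monotone convergence, it is enough to test functions that vanish outside
a compact set. Since $\omega(C)$ has mean $\sigma(C)$, we also have
Campbell's formula: for all Borel $f\ge0$,
\begin{equation}\label{eq:campbell}
\E_{\mu_\sigma}\Bigl[\sum_{x\in\omega}f(x)\Bigr]=\int_\Lambda f\dd\sigma .
\end{equation}

\subsection{Distances and the discrete gradient}

The trivial distance and the total variation distance on $\Gamma_\Lambda$
are
\[
\rho_0(\omega,\eta)=\car_{\{\omega\ne\eta\}},\qquad
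\rho_1(\omega,\eta)=\#(\omega\setminus\eta)+\#(\eta\setminus\omega).
\]
Clearly $\rho_0\le\rho_1$. The Rubinstein distance associated with a cost
$\rho$ is
\[
\T_\rho(\mu,\nu)=\inf\bigl\{\E[\rho(\omega,\eta)]:
\omega\text{ has law }\mu,\ \eta\text{ has law }\nu\bigr\}.
\]
The discrete gradient of a measurable function
$F:\Gamma_\Lambda\to\mathbb{R}$ is
\[
\GD_xF(\omega)=F(\omega\cup\{x\})-F(\omega).
\]

\subsection{Two-coloured configurations}\label{sec:colours}

Let $\xi=\{X_n:n\le N\}$, where $0\le N\le\infty$ and $n$ runs over the
positive integers, be a Poisson configuration of intensity $2\sigma$ on a
probability space $(\Omega_0,\PP_0)$. The standard construction gives it in
this form \cite[Corollary~3.7]{LP}: split $\Lambda$ into countably many sets
of finite measure, place a Poisson number of independent points in each, and
list the points. As $\sigma$ is diffuse and locally finite, we may discard
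a null set and assume that the $X_n$, $n\le N$, are distinct and that each
compact set contains finitely many of them.

Let $\Omega=\Omega_0\times\{0,1\}^{\{1,2,\dots\}}$, and let $\PP$ be the
product of $\PP_0$ and the law of independent fair bits
$\theta_1,\theta_2,\dots$. The red and blue configurations are
\[
R=\{X_n:n\le N,\ \theta_n=1\},\qquad B=\{X_n:n\le N,\ \theta_n=0\}.
\]
Let $s_n:\Omega\to\Omega$ replace $\theta_n$ by $1-\theta_n$ and change
nothing else. It is an involution that preserves $\PP$. It changes the
colour of $X_n$ if $n\le N$, and has no effect on $R$ and $B$ if $n>N$.

\begin{lemma}[Colouring theorem]\label{lem:colour}
Under $\PP$, the configurations $R$ and $B$ are independent, each with law
$\mu_\sigma$.
\end{lemma}

\begin{proof}
Let $f,g\ge0$ be Borel. Averaging over the bits and applying
\eqref{eq:laplace} to $\xi$ gives
\begin{align*}
\E_\PP\Bigl[\prod_{x\in R}e^{-f(x)}\prod_{x\in B}e^{-g(x)}\Bigr]
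&=\E_{\PP_0}\Bigl[\prod_{x\in\xi}\frac{e^{-f(x)}+e^{-g(x)}}2\Bigr]\\
&=\exp\int_\Lambda(e^{-f}-1)\dd\sigma\;\cdot\;
  \exp\int_\Lambda(e^{-g}-1)\dd\sigma .\qedhere
\end{align*}
\end{proof}

\section{Upper bound on the Rubinstein distance}\label{sec:bound}

The following statement contains Theorem~3.2 of \cite{DJS}, without its
integrability assumptions.

\begin{theorem}\label{thm:main}
Let $\nu$ be a probability measure on $\Gamma_\Lambda$ with density $L$ with
respect to $\mu_\sigma$. There is a coupling of $\mu_\sigma$ and $\nu$ under
which the mean of $\rho_1$, finite or not, equals
$\E_{\mu_\sigma}\bigl[\int_\Lambda|\GD_xL|\dd\sigma(x)\bigr]$. In particular,
\begin{equation}\label{eq:main}
\T_{\rho_0}(\mu_\sigma,\nu)\le\T_{\rho_1}(\mu_\sigma,\nu)\le
\E_{\mu_\sigma}\left[\int_\Lambda|\GD_xL|\dd\sigma(x)\right].
\end{equation}
\end{theorem}

\begin{proof}
Fix a version of $L$ with values in $[0,\infty)$ and put $\ell=L(R)$, a
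function on $\Omega$. Let $\Q$ be the restriction of $\PP\otimes\mathrm{d}u$
to the region under its graph,
\[
A=\{(z,u)\in\Omega\times(0,\infty):u\le\ell(z)\}.
\]
Functions of $z$ are also viewed as functions on $A$. The $z$-marginal of
$\Q$ is $L(R)\,\PP$. By Lemma~\ref{lem:colour}, $\Q$ is therefore a
probability measure under which $R$ has law $\nu$ and $B$ has law
$\mu_\sigma$.

\smallskip
\emph{The coupling.} The $n$-th change of colour is refused on the set
\[
A_n=\{(z,u):\ell(s_nz)<u\le\ell(z)\}\subset A .
\]
Accordingly, define $t_n:A\to A$ by
\[
t_n(z,u)=
\begin{cases}
(z,u)&\text{on }A_n,\\
(s_nz,u)&\text{on }A\setminus A_n .
\end{cases}
\]
The involution $(z,u)\mapsto(s_nz,u)$ preserves $\PP\otimes\mathrm{d}u$ and
maps the set
$A\setminus A_n=\{0<u\le\min(\ell(z),\ell(s_nz))\}$ onto itself. Hence $t_n$
preserves $\Q$, and so does $T_n=t_n\circ\dots\circ t_1$. Let $T_0$ be the
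identity.

The points never move, and the colour of $X_n$ can change only at step $n$.
The final blue configuration is thus
\[
B_\infty=\{X_n:n\le N,\ \theta_n\circ T_n=0\}.
\]
Each $B\circ T_n$ has law $\mu_\sigma$ under $\Q$. A compact set contains
finitely many points of $\xi$, so on that set $B\circ T_n$ coincides with
$B_\infty$ for all large $n$. By bounded convergence in \eqref{eq:laplace},
$B_\infty$ has law $\mu_\sigma$. Hence $(B_\infty,R)$ is a coupling of
$\mu_\sigma$ and $\nu$.

\smallskip
\emph{Its cost.} A point that changes colour belongs to both of $R$ and
$B_\infty$ or to neither. A point that keeps its colour belongs to exactly
one of them. The point $X_n$ keeps its colour if and only if
$T_{n-1}(z,u)\in A_n$, and $A_n\subset\{n\le N\}$. Therefore
$\rho_1(B_\infty,R)=\sum_n\car_{A_n}\circ T_{n-1}$. Since $T_{n-1}$
preserves $\Q$,
\begin{equation}\label{eq:refusals}
\E_\Q[\rho_1(B_\infty,R)]=\sum_{n\ge1}\Q(A_n)
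=\sum_{n\ge1}\E_\PP\bigl[(\ell-\ell\circ s_n)^+\bigr].
\end{equation}
Split the $n$-th term according to the value of $\theta_n$, and make the
change of variable $s_n$ in the part where $\theta_n=1$. The term becomes
\[
\E_\PP\Bigl[\bigl((\ell-\ell\circ s_n)^++(\ell\circ s_n-\ell)^+\bigr)
\car_{\{\theta_n=0\}}\Bigr]
=\E_\PP\Bigl[|\GD_{X_n}L(R)|\,\car_{\{n\le N,\ \theta_n=0\}}\Bigr].
\]
Sum over $n$, then use the independence of $R$ and $B$ under $\PP$ together
with \eqref{eq:campbell}:
\[
\E_\Q[\rho_1(B_\infty,R)]
=\E_\PP\Bigl[\sum_{x\in B}|\GD_xL(R)|\Bigr]
=\E_{\mu_\sigma}\left[\int_\Lambda|\GD_xL|\dd\sigma(x)\right].
\]
All terms are non-negative, so no integrability is needed. Finally,
\eqref{eq:main} follows from the definition of $\T_\rho$ and from
$\rho_0\le\rho_1$.
\end{proof}

\section{Applications}\label{sec:appl}

We keep the assumptions of Theorem~\ref{thm:main} and the notation of its
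proof.

\subsection{Weighted distances}

The same computation tells where the two configurations differ, and which
of them has the extra point.

\begin{proposition}\label{prop:weights}
For every Borel function $\varphi:\Lambda\to[0,\infty)$,
\begin{align*}
\E_\Q\Bigl[\sum_{x\in R\setminus B_\infty}\varphi(x)\Bigr]
&=\E_{\mu_\sigma}\left[\int_\Lambda\varphi(x)\,(\GD_xL)^+\dd\sigma(x)\right],\\
\E_\Q\Bigl[\sum_{x\in B_\infty\setminus R}\varphi(x)\Bigr]
&=\E_{\mu_\sigma}\left[\int_\Lambda\varphi(x)\,(\GD_xL)^-\dd\sigma(x)\right].
\end{align*}
\end{proposition}

\begin{proof}
Put $\varphi_n=\varphi(X_n)$ if $n\le N$ and $\varphi_n=0$ otherwise. The
point $X_n$ lies in $R\setminus B_\infty$ if and only if $T_{n-1}(z,u)\in A_n$
and $\theta_n=1$. It lies in $B_\infty\setminus R$ if and only if
$T_{n-1}(z,u)\in A_n$ and $\theta_n=0$. The map $T_{n-1}$ changes neither
$\theta_n$ nor $\varphi_n$. As in \eqref{eq:refusals}, the two left-hand
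sides are therefore
\[
\sum_{n\ge1}\E_\PP\bigl[\varphi_n\,(\ell-\ell\circ s_n)^+\,
\car_{\{\theta_n=i\}}\bigr],
\]
with $i=1$ and $i=0$ respectively. For $i=0$ this equals
$\E_\PP\bigl[\sum_{x\in B}\varphi(x)(\GD_xL(R))^-\bigr]$. For $i=1$, the
change of variable $s_n$ in the $n$-th term turns it into
$\E_\PP\bigl[\sum_{x\in B}\varphi(x)(\GD_xL(R))^+\bigr]$. We conclude by
Lemma~\ref{lem:colour} and \eqref{eq:campbell}.
\end{proof}

Consider the weighted distance
$d_\varphi(\omega,\eta)=\int_\Lambda\varphi\dd|\omega-\eta|$ of
\cite{MSWW}. Adding the two identities gives
\[
\T_{d_\varphi}(\mu_\sigma,\nu)\le
\E_{\mu_\sigma}\left[\int_\Lambda\varphi(x)\,|\GD_xL|\dd\sigma(x)\right],
\]
and one coupling serves for all $\varphi$.

\subsection{Monotone densities}

If $L$ is non-decreasing for inclusion, Proposition~\ref{prop:weights} shows
that $B_\infty\subset R$ almost surely. If $L$ is non-increasing, it shows
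that $R\subset B_\infty$. The coupling thus realizes a classical stochastic
domination, see \cite{GK}. It is optimal in these cases, and also when the
direction of monotonicity depends on the location.

\begin{proposition}\label{prop:equality}
Assume that $\GD L\in L^1(\mu_\sigma\otimes\sigma)$. Assume also that there
is a Borel set $C\subset\Lambda$ such that, $\mu_\sigma\otimes\sigma$-almost
everywhere, $\GD_xL\ge0$ for $x\in C$ and $\GD_xL\le0$ for $x\notin C$. Then
\[
\T_{\rho_1}(\mu_\sigma,\nu)
=\E_{\mu_\sigma}\left[\int_\Lambda|\GD_xL|\dd\sigma(x)\right].
\]
\end{proposition}

\begin{proof}
For a compact set $K$, let
$F_K(\omega)=\omega(K\cap C)-\omega(K\setminus C)$. This function is
$1$-Lipschitz for $\rho_1$ and $\mu_\sigma$-integrable. It is also
$\nu$-integrable, because $\E_\Q[\rho_1(B_\infty,R)]<\infty$. By
Proposition~\ref{prop:weights}, almost surely $R\setminus B_\infty\subset C$
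and $B_\infty\setminus R\subset\Lambda\setminus C$. Hence every coupling of
$\mu_\sigma$ and $\nu$ has mean cost at least
\[
\E_\nu[F_K]-\E_{\mu_\sigma}[F_K]=\E_\Q[F_K(R)-F_K(B_\infty)]
=\E_\Q[\rho_1(B_\infty\cap K,R\cap K)].
\]
Let $K$ increase to $\Lambda$ along a sequence and apply
Theorem~\ref{thm:main}.
\end{proof}

For example, Proposition~\ref{prop:equality} applies with $C=\emptyset$ to a
Gibbs density $L=e^{-V}/Z$ whose energy $V$ is non-decreasing, provided
$\GD L$ is integrable.

\begin{thebibliography}{99}

\bibitem{BB}
A.~D. Barbour and T.~C. Brown, \emph{Stein's method and point process
approximation}, Stochastic Process. Appl. \textbf{43} (1992), 9--31.

\bibitem{vdB}
J.~van den Berg, \emph{A uniqueness condition for Gibbs measures, with
application to the 2-dimensional Ising antiferromagnet}, Comm. Math. Phys.
\textbf{152} (1993), 161--166.

\bibitem{CF}
P.~J. Cameron and D.~G. Fon-Der-Flaass, \emph{Orbits of antichains
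revisited}, European J. Combin. \textbf{16} (1995), 545--554.

\bibitem{DJS}
L.~Decreusefond, A.~Joulin and N.~Savy, \emph{Upper bounds on Rubinstein
distances on configuration spaces and applications}, Commun. Stoch. Anal.
\textbf{4} (2010), 377--399; arXiv:0812.3221.

\bibitem{DV}
L.~Decreusefond and A.~Vasseur, \emph{Stein's method and Papangelou
intensity for Poisson or Cox process approximation}, arXiv:1807.02453.

\bibitem{DR}
P.~Diaconis and A.~Ram, \emph{Analysis of systematic scan Metropolis
algorithms using Iwahori--Hecke algebra techniques}, Michigan Math. J.
\textbf{48} (2000), 157--190.

\bibitem{GK}
H.-O. Georgii and T.~K\"uneth, \emph{Stochastic comparison of point random
fields}, J. Appl. Probab. \textbf{34} (1997), 868--881.

\bibitem{HP}
C.~Houdr\'e and N.~Privault, \emph{Concentration and deviation inequalities
in infinite dimensions via covariance representations}, Bernoulli
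\textbf{8} (2002), 697--720.

\bibitem{K}
J.~F.~C. Kingman, \emph{Poisson processes}, Oxford University Press, 1993.

\bibitem{LO}
G.~Last and M.~Otto, \emph{Disagreement coupling of Gibbs processes with an
application to Poisson approximation}, arXiv:2104.00737.

\bibitem{LP}
G.~Last and M.~Penrose, \emph{Lectures on the Poisson process}, Cambridge
University Press, 2017.

\bibitem{MSWW}
Y.~Ma, S.~Shen, X.~Wang and L.~Wu, \emph{Transportation inequalities: from
Poisson to Gibbs measures}, Bernoulli \textbf{17} (2011), 155--169.

\bibitem{M}
N.~Metropolis, A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller and
E.~Teller, \emph{Equation of state calculations by fast computing machines},
J. Chem. Phys. \textbf{21} (1953), 1087--1092.

\bibitem{N}
R.~M. Neal, \emph{Slice sampling}, Ann. Statist. \textbf{31} (2003),
705--767.

\bibitem{S}
J.~Striker, \emph{Rowmotion and generalized toggle groups}, Discrete Math.
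Theor. Comput. Sci. \textbf{20} (2018), no.~1, Paper 17.

\end{thebibliography}

\end{document}
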